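# Multi-Task Learning: Replacing $T$ Kernels by One Fixed Kernel Costs a Factor $\Theta(T^2)$ in Worst-Case Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Li, Hu and Jin proposed giving each of $T$ related tasks its own kernel and comparing the tasks in the space of square integrable functions. We determine how much this model can gain over one fixed kernel when the tasks agree on the support of the input distribution. Let $D$ be the largest number of points that all $T$ kernels shatter at a given margin. For continuous kernels on a compact space, we show that one kernel, chosen without knowing the distribution, represents every such problem and has fat-shattering dimension $O(T^2(D+1))$. Our main result is that this is optimal. For all $T$ and $d$ there are kernels on a finite set, and a very small margin, for which $D\le d$ while every kernel that represents these problems exactly has dimension $\Omega(T^2d)$. The same order holds for tasks that share only their labels, provided $d\ge T$. The worst-case factor falls to $\Theta(T)$ for kernels invariant under a common transitive compact group, and for models without a norm bound. For multi-label regression with prescribed $\mathcal L^2$ distances between tasks, we also determine the distribution-free minimax risk within a factor $O(T)$.

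*Key words:* kernel methods, multi-task learning, fat-shattering dimension, restricted invertibility, Borsuk–Ulam theorem, minimax risk

## 1. Introduction

Kernel methods for multi-task learning usually fix one kernel for all tasks [7]. Wu et al. [24] call this setting SKMT (a single kernel for multiple tasks), and argue that applications need MKMT (multiple kernels for multiple tasks). They place each task in its own Reproducing Kernel Hilbert Space (RKHS) and penalize the differences between tasks in $\mathcal L^2(P)$, where $P$ is the input distribution. Their experiments compare this method with a few standard kernels. This leaves the basic question open: can several coupled kernels do something that *no* single kernel can, and by how much?

An artificial example shows why the answer is not obvious. Let the first kernel be linear on the left half of a square and very rich on the right half. Let the second behave in the opposite way. Each task alone is hard, but two tasks that agree are easy. This is no real gain over SKMT, because a kernel that is linear on each half does equally well. For many tasks the situation is less clear. Agreement is required only on the support of $P$, and each support can leave a different set of common functions. A fixed kernel has to serve all supports at once.

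We show that this is always possible at the price of a factor $O(T^2)$ in fat-shattering dimension, and that the order $T^2$ cannot be improved. In noise-free classification, this factor compares the worst-case sample size of the multi-kernel model with that of the smallest single-kernel model containing it.

The paper makes three contributions.

1. We prove matching upper and lower bounds of order $T^2$ (Theorems 4.1 and 4.2). The lower bound is the main result. It holds against arbitrary kernels, on specially constructed finite input spaces with very small margins. For shared labels it needs a dimension of order at least $T$.
2. We identify two settings in which the factor is only $\Theta(T)$: invariant kernels, and models without a norm bound (Theorems 4.4 and 4.5).
3. For squared loss and tasks that agree approximately, we give an algorithm whose risk is within $O(T)$ of the distribution-free minimax risk (Theorem 4.3).

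Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 states the results, Section 5 gives the algorithm, Section 6 gives two examples, and Section 7 concludes. The proofs are in the Appendix.

## 2. Related Work

Penalizing disagreement between functions from different RKHSs is known in multi-view learning as co-regularization. Rosenberg and Bartlett [17] bound its Rademacher complexity. Sindhwani and Rosenberg [20] express it through one kernel that depends on the unlabeled sample. We study kernels that do not depend on the data. Cai and Pu [5] find minimax rates for two nearby regression functions in Hölder classes, with design densities bounded above and below. Our kernels need not be nested, and our marginals are arbitrary.

The closest earlier work is that of Hu and Peale [14]. They show that learning with several hypothesis classes is governed by the largest set that all the classes shatter, and their opening example is a split domain like the one above. They build on the theory of partial concept classes of Alon et al. [2]. That theory shows that a partial class of VC dimension one may have no extension to a total class of finite VC dimension. Neither paper bounds the cost of replacing several kernels by one.

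Another line of work asks which concept classes embed in half spaces of low dimension or large margin [3, 4]. The Borsuk–Ulam theorem has been used there to bound the dimension [10, 12]. A kernel can have small fat-shattering dimension through low dimension, large margin, or a mixture of the two, so our lower bound must exclude all of these together. For shared labels we also exploit the small margin of thresholds, a phenomenon quantified in [8].

Two ingredients come from the problem of piercing $d$-intervals. The duality step in our upper bound follows Alon [1]. Our lower bound uses a set system of the kind built by Sgall [18] and Matoušek [15], whose bounds lose logarithmic factors. A quadratic bound for $d$-intervals appears in [19]. We prove the particular form that we need, using the majority device of Upfal and Wigderson [22].

Choosing a kernel according to the input is the idea of localized multiple kernel learning [11]. Choosing among representations by confidence is used for bandits in [16].

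## 3. Premise

### 3.1. Notations

Let $\mathcal X$ be a compact metric space, possibly finite. Task $t\in\{1,\dots,T\}$ has a continuous kernel $\kappa_t$ with $\kappa_t(x,x)\le1$. Its feature map is $\phi_t(x)=\kappa_t(\cdot,x)$, and $\mathcal B_t$ is the unit ball of its RKHS $\mathcal H_t$. For any other positive semidefinite kernel $\kappa$ we write $\phi$ and $\mathcal B_\kappa$. We do not require $\kappa$ to be continuous or normalized.

Fix $\gamma>0$. A kernel $\kappa$ *separates* a labeling $y:S\to\{\pm1\}$ if some $f\in\mathcal B_\kappa$ has $yf\ge\gamma$ on $S$. It *shatters* $S$ if it separates every labeling of $S$. The largest size of a shattered set is $\mathrm{fat}_\gamma(\kappa)$. The *joint dimension* is
$$D_\gamma=\max\{|S|:\ S\text{ is shattered by each of }\kappa_1,\dots,\kappa_T\}.$$

**Definition.** A kernel $\kappa$ *absorbs values* if, whenever functions $f_1\in\mathcal B_1,\dots,f_T\in\mathcal B_T$ coincide on a set $S$, some $g\in\mathcal B_\kappa$ coincides with them on $S$. It *absorbs labels* if it separates every labeling that all of $\kappa_1,\dots,\kappa_T$ separate.

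With $S$ the support of $P$, the first notion covers tasks at $\mathcal L^2(P)$ distance zero, for every $P$. The second covers classification tasks whose labels agree although their scores may differ. Requiring the same margin of $\kappa$ is no restriction there, since $\kappa$ can be rescaled.

### 3.2. Shattering in an RKHS

The labelings separated by all $T$ kernels form a partial concept class of VC dimension $D_\gamma$. For $2\le D_\gamma\le n$, the minimax expected error of learning this class from $n$ noise-free examples has order $D_\gamma/n$ [2, 13]. The same holds for one kernel, with $\mathrm{fat}_\gamma(\kappa)$ in place of $D_\gamma$.

Let $K$ be the Gram matrix of a finite set $S$. The restrictions of $\mathcal B_\kappa$ to $S$ form the ellipsoid $\{K^{1/2}u:\|u\|\le1\}$. If $S$ is shattered, the support function of this ellipsoid is at least $\gamma\|\cdot\|_1$. Hence $S$ is shattered exactly when the ellipsoid contains $[-\gamma,\gamma]^S$, that is, when $K$ is invertible and
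$$\gamma^2\,y^\top K^{-1}y\le1\quad\text{for all }y\in\{\pm1\}^S.\tag{1}$$
Averaging over $y$ gives $\operatorname{tr}K^{-1}\le\gamma^{-2}$.

We use two known theorems. The first is the restricted invertibility theorem [21, Theorem 2], applied to a projection with $\epsilon=1/2$.

**Theorem 3.1.** *An $m\times m$ orthogonal projection of rank $r$ has a principal submatrix of order at least $\lfloor r/4\rfloor$ whose eigenvalues are all at least $r/(4m)$.*

**Theorem 3.2 (Borsuk–Ulam).** *A continuous odd map from the unit sphere of $\mathbb R^{M+1}$ to a space of dimension at most $M$ has a zero.*

## 4. Our Approach

### 4.1. One Kernel for All Tasks

A partition $A_1,\dots,A_T$ of $\mathcal X$ defines the *patchwork kernel*
$$\bar\kappa(x,x')=T\sum_{t=1}^T\mathbb 1(x\in A_t)\,\mathbb 1(x'\in A_t)\,\kappa_t(x,x').$$
Its feature map sends $x\in A_t$ to $\sqrt T\phi_t(x)\in\bigoplus_s\mathcal H_s$. If $f_t\in\mathcal B_t$ for all $t$, then the weight vector $(f_1,\dots,f_T)/\sqrt T$ has norm at most one and gives the function equal to $f_t$ on $A_t$. So every patchwork kernel absorbs values and labels. The problem is to choose the partition.

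**Theorem 4.1 (Single Kernel Theorem).** *For every $\gamma>0$ there is a Borel partition of $\mathcal X$ such that $\kappa_t$ shatters at most $272\,T(D_\gamma+1)$ points of $A_t$ for each $t$, and*
$$\mathrm{fat}_\gamma(\bar\kappa)\le272\,T^2(D_\gamma+1).$$

Every absorbing kernel has dimension at least $D_\gamma$. Thus the advantage of MKMT is bounded in terms of $T$ alone, whatever the kernels, the margin and the input space. The proof is in Appendix A.

### 4.2. Optimality of the Quadratic Factor

The patchwork kernel may look wasteful, since it shares nothing between regions. In the worst case, however, no kernel does better.

**Theorem 4.2 (Main Theorem).** *There is an absolute constant $c>0$ such that, for all integers $T,d\ge1$, each of the following holds for some finite $\mathcal X$, some kernels $\kappa_1,\dots,\kappa_T$ and some $\gamma>0$.*

*(a) $D_\gamma\le d$, and every kernel $\kappa$ that absorbs values has $\mathrm{fat}_\gamma(\kappa)\ge cT^2d$.*

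*(b) $D_\gamma\le d+2T$, and every kernel $\kappa$ that absorbs labels has $\mathrm{fat}_\gamma(\kappa)\ge cT^2d$.*

The proof, in Appendix B, has three steps.

First, each input reads at most $T$ coordinates of a hidden weight vector, one through each kernel. Any $d+1$ inputs include two that read the same coordinate through the same kernel, which keeps $D_\gamma$ small.

Second, the construction tolerates $M\asymp T^2d$ coordinates being close to zero. The agreeing functions therefore contain a discretized $M$-dimensional sphere. A kernel of small dimension lies near a low-dimensional subspace, and Theorem 3.2 prevents it from representing this sphere.

Third, when only labels must be reproduced, the error of that subspace may exceed the margin. Averaging the separating functions by a discrete Hilbert transform shrinks their norms while preserving their margins, which removes this obstacle.

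Theorem 4.2 concerns exact representation by a kernel fixed in advance. It does not bound the error of a kernel algorithm on an individual distribution.

### 4.3. Practical Solution and Its Convergence

We now let the tasks differ, and let the partition depend on the sample. Let $(\epsilon_{st})$ be a pseudometric on the tasks. It plays the role of the similarity matrix in [24]. Let $\mathcal P$ consist of all distributions on $\mathcal X\times\{\pm1\}^T$ for which
$$E[y_s\mid x]=f_s(x),\qquad f_s\in\mathcal B_s,\qquad\|f_s-f_{s'}\|_{\mathcal L^2(P)}\le\epsilon_{ss'}\quad\text{for all }s,s'.$$
The marginal $P$ and the dependence between the labels are arbitrary.

Fix a target task $t$. Its minimax risk from $n$ independent examples is
$$\mathcal R_n=\inf_{\hat f}\sup_{\mathcal P}E\|\hat f-f_t\|^2_{\mathcal L^2(P)}.$$
Put $N(\gamma)=\{s:\epsilon_{st}<\gamma\}$. Let $D(\gamma)$ be the joint dimension at margin $\gamma$ of the kernels indexed by $N(\gamma)$, and set
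$$r_n=\inf_{\gamma>0}\Big(\gamma^2+\frac{D(\gamma)}n\Big).$$

**Theorem 4.3.** *For every distribution in $\mathcal P$, Algorithm 1 with parameter $\gamma$ has risk at most $T\big(5\gamma^2+128(D(\gamma)+1)/n\big)$. Moreover,*
$$r_n/60\le\mathcal R_n\le256\,T\,r_n.$$

For fixed $T$ this determines the minimax rate in $n$, with no assumption on eigenvalues or on how the kernels are aligned. The proof is in Appendix C.

### 4.4. Relation with Existing Approach

The regularizer of Evgeniou et al. [7] defines a fixed kernel on $\mathcal X\times\{1,\dots,T\}$. Restricting a function of norm at most one to a single task gives a function in the unit ball of the restricted kernel. Theorem 4.2 therefore applies to their model, and to every fixed matrix-valued kernel. Wu et al. [24] showed that their penalty is dominated by that of [7] when the kernel is shared. Theorems 4.1 and 4.2 give the cost of passing from their model back to a fixed kernel when it is not shared.

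The quadratic cost disappears under either of two conditions. The first is symmetry, as for Gaussian and polynomial kernels on a sphere.

**Theorem 4.4.** *Suppose a compact group acts continuously and transitively on $\mathcal X$ and preserves every $\kappa_t$. If $d_t=\mathrm{fat}_\gamma(\kappa_t)\ge1$ for all $t$, then*
$$\frac1{D_\gamma+1}<128\sum_{t=1}^T\frac1{d_t}.$$
*In particular, one of the given kernels has dimension less than $128\,T(D_\gamma+1)$.*

Each given kernel absorbs values and labels, so the cost here is $O(T)$. Section 6.1 shows that this order is attained.

The second condition is the absence of regularization. Replace unit balls by whole spaces and margins by strict signs. The joint dimension then becomes the largest number $\nu$ of points whose feature vectors are linearly independent for every $t$.

**Theorem 4.5.** *Without norm bounds, if $\nu<\infty$, some function space of dimension at most $T\nu$ absorbs values and labels. If $T-1$ is a prime power, then for every $d\ge1$ there are kernels with $\nu\le d$ for which any space absorbing values or labels has dimension at least $(T-1)d$.*

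The upper bound is the greedy bound for matroid intersection. For $T=2$, Edmonds' theorem [6] improves it to $\nu$. Repeating kernels extends the lower bound, up to a constant, to all $T$. Both theorems are proved in Appendix C.

## 5. Implementation

Algorithm 1 trains the tasks separately by kernel ridge regression. At a new input it uses the related task whose predictive variance is smallest. The shrinkage in step 5 is that of Vovk [23], and its analysis follows the leave-one-out method of Forster and Warmuth [9].

**Algorithm 1**

1. Input: $\{x_i\}_{i=1}^n$, label vectors $y_s\in\{\pm1\}^n$, a target task $t$, and $\gamma>0$.
2. Set $\rho=(n+1)\gamma^2$. For each $s\in N(\gamma)$, compute $C_s=(K_s+\rho I)^{-1}$, where $K_s$ is the Gram matrix of $\kappa_s$.
3. Given $x$, compute $k_s=(\kappa_s(x_i,x))_{i=1}^n$ and $v_s=\kappa_s(x,x)-k_s^\top C_sk_s$.
4. Let $s$ be the first index in $N(\gamma)$ that minimizes $v_s$.
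5. Output $\hat f(x)=\dfrac{\rho}{\rho+v_s}\,k_s^\top C_sy_s$.

Training takes $O(Tn^3)$ operations, whereas the algorithm of [24] inverts a matrix of order $nT$. The upper bound on $\mathcal R_n$ is obtained by taking the best $\gamma$, and by predicting zero if $D(\gamma)=0$.

## 6. Examples

### 6.1. Lines in a Finite Plane

Let $\mathcal X=\mathbb F_q^2$, with one task for each of the $T=q+1$ directions. Let $\kappa_t(x,x')$ be one if $x$ and $x'$ lie on a common line of direction $t$, and zero otherwise. These kernels are translation invariant. At $\gamma=q^{-1/2}$ each has dimension $q$. Any two points lie on a line, so $D_\gamma=1$. Hence the inequality of Theorem 4.4 is sharp up to its constant.

The factor $T$ is also needed against arbitrary absorbing kernels. Take the construction in the proof of Theorem 4.5 with $d=1$. It is invariant under translations and sign changes, which act transitively. Divide its weight vectors by $\sqrt{|U|}$ and normalize its map $F$ to have norm at most one. For small $\gamma$ we then have $D_\gamma=1$, while Lemma B.2 gives $\mathrm{fat}_\gamma(\kappa)>q/8-1$ for every $\kappa$ that absorbs values.

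### 6.2. Classes Not Given by Kernels

The partition in Theorem 4.1 depends on Hilbert space geometry. Let $\mathcal X$ be an $m\times m$ grid. Let the first class contain the labelings that are negative outside one row, and the second those that are constant on every row. No pair of points is shattered by both. Yet in any partition, either $A_1$ contains a whole row or $A_2$ meets every row. One of the classes then shatters $m$ points of its own region.

## 7. Conclusion

A model of $T$ agreeing tasks with different kernels always fits inside a single-kernel model, and the worst-case cost in dimension has order $T^2$. The cost is linear in $T$ for invariant kernels and for models without a norm bound.

Three questions remain: (1) the cost of absorbing labels when $D_\gamma$ is much smaller than $T$, (2) whether the quadratic lower bound holds at margins polynomial in $1/(Td)$, and (3) the exact dependence of $\mathcal R_n$ on $T$.

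## Appendix A.

### Proof of Theorem 4.1 (Single Kernel Theorem)

Call a finite set $S$ *$\lambda$-independent* for a kernel if each $\phi(x)$, $x\in S$, has distance at least $\lambda$ from the span of the others. Equivalently, $K$ is invertible and $(K^{-1})_{xx}\le\lambda^{-2}$ for all $x\in S$. We need three lemmas. None of them uses the normalization of the kernels.

**Lemma A.1.** *Suppose all of $\phi(S)$ lies within distance $\lambda$ of a subspace of dimension at most $k$.*

*(i) If $S$ is shattered, then $|S|\le2k+\lambda^2/\gamma^2$.*

*(ii) If $S$ is $2\lambda$-independent, then $|S|\le2k$.*

*Proof.* We may assume $m=|S|>k$. Let $\mu_1\ge\dots\ge\mu_m>0$ be the eigenvalues of $K$. The Eckart–Young theorem gives $\sum_{j>k}\mu_j\le m\lambda^2$. By Cauchy–Schwarz,
$$(m-k)^2\le m\lambda^2\operatorname{tr}K^{-1}.$$
For (i), use $\operatorname{tr}K^{-1}\le\gamma^{-2}$ and $(m-k)^2\ge m(m-2k)$. For (ii), use $\operatorname{tr}K^{-1}\le m/(4\lambda^2)$. □

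Given radii $\lambda_1,\dots,\lambda_T$, say that a tuple $B$ of points *$t$-covers* $x$ if $\phi_t(x)$ has distance less than $\lambda_t$ from the span of $\phi_t(B)$.

**Lemma A.2.** *Let $d=D_\gamma+1$ and suppose $\sum_t\lambda_t^{-2}\le1/(16\gamma^2d)$.*

*(i) No set of $8d$ points is $\lambda_t$-independent for $\kappa_t$ for every $t$.*

*(ii) Let $x$ and the $16d-1$ entries of $B$ be independent draws from any one distribution. With probability greater than $1/2$, $B$ $t$-covers $x$ for some $t$.*

*Proof.* (i) Suppose such a set exists, with Gram matrices $K_t$. The matrix $Q=\sum_tK_t^{-1}$ has trace at most $1/(2\gamma^2)$. So at least $4d$ of its eigenvalues are at most $1/(8\gamma^2d)$. Let $\Pi$ project onto the corresponding eigenvectors. Then, for every $t$,
$$K_t\succeq Q^{-1}\succeq8\gamma^2d\,\Pi.$$
Theorem 3.1 gives $d$ points on which the principal submatrix of $\Pi$ is at least $I/8$. On these points every Gram matrix is at least $\gamma^2dI$. By (1), all the kernels shatter them, contradicting $d>D_\gamma$.

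(ii) Call one of the $16d$ draws *free* if the other draws do not $t$-cover it for any $t$. The free draws are distinct and $\lambda_t$-independent for every $t$. By (i) there are fewer than $8d$ of them. By exchangeability, the last draw is free with probability less than $1/2$. □

**Lemma A.3.** *Every finite set $A$ has a $\lambda$-independent subset $S$ such that all of $\phi(A)$ lies within $\lambda$ of the span of $\phi(S)$.*

*Proof.* This is the classical maximum volume argument. Choose $S\subseteq A$ to maximize $\lambda^{-2|S|}\det K_S$, with value one for the empty set. Adding a point multiplies the determinant by its squared distance from the current span. Neither adding nor removing a point increases the objective, which gives both claims. □

*Proof of Theorem 4.1.* Put $d=D_\gamma+1$ and $\lambda_t=\lambda=4\gamma\sqrt{Td}$. By compactness there is a finite set $\mathcal X_0$ such that every $x$ has some $x_0\in\mathcal X_0$ with $\|\phi_t(x)-\phi_t(x_0)\|\le\lambda$ for all $t$.

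Lemma A.2(ii) holds for every distribution on $\mathcal X_0$. By the minimax theorem for finite games, there is a random tuple $B\in\mathcal X_0^{16d-1}$ that covers each $x\in\mathcal X_0$, for some $t$, with probability at least $1/2$. Let $q_t(x)$ be the probability that $B$ $t$-covers $x$. Then $\sum_tq_t(x)\ge1/2$, so the sets
$$A_t^0=\{x\in\mathcal X_0:q_t(x)\ge1/(2T)\}$$
cover $\mathcal X_0$.

Let $S\subseteq A_t^0$ be $2\lambda$-independent for $\kappa_t$. By Lemma A.1(ii), each outcome of $B$ $t$-covers at most $32d$ points of $S$. Taking expectations gives $|S|/(2T)\le32d$. Lemma A.3 therefore yields a subspace $V_t\subseteq\mathcal H_t$ of dimension at most $64Td$ with all of $\phi_t(A_t^0)$ within $2\lambda$ of it.

Every $x\in\mathcal X$ now has $\operatorname{dist}(\phi_t(x),V_t)\le3\lambda$ for some $t$. Put $x$ in $A_t$ for the first such $t$. These sets are Borel. By Lemma A.1(i), $\kappa_t$ shatters at most $128Td+144Td$ points of $A_t$.

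The features of $\bar\kappa$ lie within $3\lambda\sqrt T$ of $\bigoplus_tV_t$, which has dimension at most $64T^2d$. The same lemma gives $\mathrm{fat}_\gamma(\bar\kappa)\le128T^2d+144T^2d$. □

## Appendix B.

### Proof of Theorem 4.2 (Main Theorem)

We need a combinatorial lemma and a topological lemma.

**Lemma B.1.** *Let $h\ge1$, $T\ge6144\cdot2^h$ and $M=4^hd$. There is a finite set $U$ with $|U|>M$ and the following property. Each $Y\subseteq U$ with $|Y|\le M$ can be given one of $d$ colors and a partial map $\ell_Y:\{1,\dots,T\}\to U$ so that any $Y,Y'$ of the same color, possibly equal, satisfy*
$$\ell_Y(t)=\ell_{Y'}(t)\notin Y\cap Y'\quad\text{for some }t.\tag{2}$$

*Proof.* It suffices to treat $d=1$. For general $d$, take $d$ disjoint copies of $U$. Color $Y$ by a copy containing at most $4^h$ of its elements, and use the map belonging to its intersection with that copy.

*The set $U$.* For $0\le j\le h+2$, level $j$ of $U$ consists of the unordered pairs $\{u,v\}$ of binary strings of length $h+j$, with $u=v$ allowed. Clearly $|U|>4^h$.

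*A string for each $Y$.* For a string $c$ of length $2h+2$, let $c_j$ be its prefix of length $h+j$. Let $k_j$ count the pairs in $Y$ that contain $c_j$. For uniformly random $c$, a pair of level $j$ contains $c_j$ with probability at most $2^{1-h-j}$. Hence
$$E\sum_j2^jk_j\le2^{1-h}|Y|\le2^{h+1}.$$
Fix $c=c(Y)$ for which the sum is at most $2^{h+1}$. Then $k_j\le2^{h+1-j}$, and in particular $k_{h+2}=0$.

Define sets of strings by
$$Z_0=\{0,1\}^h,\qquad Z_{j+1}=\{v0,\,v1:\ v\in Z_j,\ \{c_j,v\}\in Y\}.$$
Since $|Z_{j+1}|\le2k_j$, we have $|Z_j|\le b_j:=2^{h+3-j}$ for all $j$.

*Assigning tasks.* For level $j$, reserve $s_j=4(2j+1)$ disjoint blocks of $32b_j$ task indices each. All the levels together use at most
$$1024\cdot2^h\sum_{j\ge0}(2j+1)2^{-j}=6144\cdot2^h$$
indices. For each $z\in\{0,1\}^{h+j}$, let $\Gamma_j(z)$ contain one uniformly random index from each block, all chosen independently.

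Fix $r\le b_j$ strings. Their sets $\Gamma_j(z)$ have a union smaller than $3s_jr/4$ only if at least $s_jr/4$ of the $s_jr$ draws repeat an earlier draw. Each draw does so with conditional probability at most $r/(32b_j)$. The probability of this event is therefore at most
$$2^{s_jr}\Big(\frac r{32b_j}\Big)^{s_jr/4}=\Big(\frac r{2b_j}\Big)^{(2j+1)r}\le\Big(\frac{r}{2^{2j+1}b_j}\Big)^r.$$
There are at most $(e2^{h+j}/r)^r$ choices of the strings. So the total failure probability at level $j$ is at most $\sum_{r\ge1}(e/16)^r<1$. For each level, fix an outcome without failures. It does not depend on $Y$.

By Hall's theorem there are disjoint sets $J(v)\subseteq\Gamma_j(c_j\oplus v)$, $v\in Z_j$, each of size $3s_j/4$. Here $\oplus$ is bitwise addition. Put $\ell_Y(t)=\{c_j,v\}$ for $t\in J(v)$.

*Verification.* Use primes for the objects belonging to $Y'$. Let $j$ be the first level with $\{c_j,c'_j\}\notin Y\cap Y'$. It exists because $k_{h+2}=0$. Induction over the earlier levels gives $c'_j\in Z_j$ and $c_j\in Z'_j$. The sets $J(c'_j)$ and $J'(c_j)$ each contain three quarters of $\Gamma_j(c_j\oplus c'_j)$, so they intersect. Any common index satisfies (2). □

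**A sphere with few small coordinates.** Given $U$ and $1\le M<|U|$, identify $U$ with a set of distinct real numbers. Let $E\subseteq\mathbb R^U$ consist of the values of polynomials of degree at most $M$, and let $\Omega$ be its Euclidean unit sphere. Then $\dim E=M+1$, and each $z\in\Omega$ has at most $M$ zero coordinates. By compactness there is $\beta\in(0,1)$ such that
$$Y(z)=\{\ell\in U:|z_\ell|\le\beta\}$$
has at most $M$ elements for every $z\in\Omega$. No coordinate vanishes identically on $E$, so the points with no zero coordinate are dense in $\Omega$.

For $0\le\theta\le\beta$, define $\omega(z,\theta)\in\{0,\pm1\}^U$ by
$$\omega(z,\theta)_\ell=\operatorname{sign}(z_\ell)\,\mathbb 1(|z_\ell|>\theta),$$
where $\operatorname{sign}0=1$. This vector is odd in $z$. The set of $\theta$ with $\omega(z,\theta)\ne\omega(z',\theta)$ has measure at most $\|z-z'\|_1$. Hence the integral over $\theta$ of any vector-valued function of $\omega(z,\theta)$ is continuous in $z$.

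**Lemma B.2.** *Let $\kappa$ be a kernel on a finite set, and let $a=2\gamma\sqrt{M+1}$. Suppose $F:\Omega\to\mathcal B_\kappa$ is continuous and odd, and $\max_xF(z)(x)\ge a$ for every $z$. Then $\mathrm{fat}_\gamma(\kappa)>(M+1)/8-1$.*

*Proof.* Let $k=\mathrm{fat}_\gamma(\kappa)+1$ and suppose $8k\le M+1$. Put $\lambda=4\gamma\sqrt k$, so that $\lambda<a$. By Lemma A.2(i) for one kernel, no $8k$ points are $\lambda$-independent. By Lemma A.3, all the features lie within $\lambda$ of a subspace $V$ with $\dim V\le M$.

Apply Theorem 3.2 to the projection of $F$ onto $V$. It gives $z$ with $F(z)\perp V$. Then $F(z)(x)\le\lambda<a$ for all $x$, a contradiction. □

*Proof of Theorem 4.2.* If $T<24576$, take $d$ points, identity Gram matrices and $\gamma=d^{-1/2}$. Every absorbing kernel shatters these points, which suffices for small $c$.

Otherwise let $h\ge2$ be the largest integer with $6144\cdot2^h\le T$, and apply Lemma B.1. Then $M\ge16$ and $M\ge d\,(T/12288)^2$. Since $(M+1)/8-1\ge M/16$, it remains in each part to construct the kernels, bound $D_\gamma$, and produce the map $F$ of Lemma B.2. We define the kernels by Euclidean feature vectors, and all vectors $e_\bullet$ below are orthonormal.

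**Part (a).** Put
$$N=2\cdot7^{M+1},\qquad\delta=\frac{\beta}{24\sqrt{N(M+1)}},\qquad\eta=3\delta\sqrt N.$$
Let $\mathcal X$ be a maximal $\delta$-separated set among the points of $\Omega$ with no zero coordinate. It is finite, and every point of $\Omega$ is within $\delta$ of it. With $a=2\gamma\sqrt{M+1}$, define features in $\mathbb R^U\oplus\mathbb R^{\mathcal X}$ by
$$\phi_t(x)=\begin{cases}\dfrac{2a}{x_\ell}\,(e_\ell+\eta e_x)&\text{if }\ell=\ell_{Y(x)}(t)\text{ is defined},\\[2mm]2a\sqrt N\,e_x&\text{otherwise.}\end{cases}$$
Choose $\gamma$ small enough that all these vectors have norm at most one.

*The joint dimension.* Among any $d+1$ points there are two, $x$ and $x'$, for which $Y(x)$ and $Y(x')$ have the same color. Take $t$ and $\ell$ from (2), so that $|x_\ell|+|x'_\ell|>\beta$. If $f\in\mathcal B_t$ has weight vector $u$ with $\|u\|\le1$, then
$$x_\ell f(x)-x'_\ell f(x')=2a\eta\,(u_x-u_{x'})\le4a\eta=\gamma\beta.$$
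If $\kappa_t$ shattered the pair, some $f$ would make the left side at least $\gamma(|x_\ell|+|x'_\ell|)>\gamma\beta$. Hence $D_\gamma\le d$.

*Agreeing functions.* For $w\in\mathcal X$, let $S_w$ consist of the points $x\in\mathcal X$ with $\|\sigma x-w\|\le3\delta$ for some sign $\sigma=\sigma_w(x)$. The sign is unique because $3\delta<1$. Comparing volumes of balls in $E$ gives $|S_w|\le N$.

Fix $t$. For $x\in S_w$, put $\alpha_x=(\sigma_w(x)x_\ell-w_\ell)/\eta$ in the first case of the definition of $\phi_t(x)$, and $\alpha_x=\sigma_w(x)/\sqrt N$ in the second. In both cases $|\alpha_x|\le N^{-1/2}$. The weight vector
$$\tfrac12\Big(w+\sum_{x\in S_w}\alpha_xe_x\Big)$$
therefore has norm at most one. Its value at $x\in S_w$ is $a\sigma_w(x)$, whatever $t$ is.

*The map $F$.* If $\kappa$ absorbs values, there are $g_w\in\mathcal B_\kappa$ with $g_w=a\sigma_w$ on $S_w$. Let $\pi_w(z)$ be proportional to $(2\delta-\|z-w\|)_+$, with $\sum_w\pi_w(z)=1$. Define
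$$F(z)=\tfrac12\sum_{w\in\mathcal X}\big(\pi_w(z)-\pi_w(-z)\big)\,g_w.$$
This map is continuous and odd, and it takes values in $\mathcal B_\kappa$.

Given $z$, choose $x\in\mathcal X$ with $\|x-z\|\le\delta$. If $\pi_w(z)>0$, then $\|x-w\|\le3\delta$ and $g_w(x)=a$. If $\pi_w(-z)>0$, then $\|x+w\|\le3\delta$ and $g_w(x)=-a$. So $F(z)(x)=a$, which proves (a).

**Part (b).** Choose an integer $R$ so large that $L=\sum_{r=1}^R1/r$ satisfies $L^2\ge16\cdot6^{|U|}(M+1)$. Let $\mathcal X$ consist of all triples $x=(Y,s,v)$ with
$$Y\subseteq U,\quad|Y|\le M,\qquad s\in\{\pm1\}^U,\qquad v\in\{-R,\dots,R\}^U.$$
Put $\gamma=(1+4R^2|U|+|\mathcal X|)^{-1/2}$. With $\ell=\ell_Y(t)$, define features in $\mathbb Re_0\oplus\mathbb R^U\oplus\mathbb R^{\mathcal X}$ by
$$\phi_t(x)=\begin{cases}s_\ell(e_\ell-v_\ell e_0)&\text{if }\ell\notin Y,\\ \gamma^{-1}s_\ell(e_\ell-v_\ell e_0)+e_x&\text{if }\ell\in Y,\\ e_x&\text{if }\ell_Y(t)\text{ is undefined.}\end{cases}$$
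Multiplying all features and $\gamma$ by one small constant normalizes the kernels without changing the separated labelings. We therefore work with the present scale.

*The joint dimension.* Give $(Y,s,v)$ the color of $Y$. Any $d+2T+1$ points contain $T+1$ disjoint pairs, each of one color. Two of these pairs satisfy (2) with the same $t$.

Consider one such pair $x,x'$, with common coordinate $\ell$. Let $f\in\mathcal B_t$ have weight vector $u$ with $\|u\|\le1$, and let $\sigma$ be a sign. The condition $\sigma s_\ell f(x)\ge\gamma$ implies
$$\sigma(u_\ell-v_\ell u_0)\ge\gamma\ \text{ if }\ell\notin Y,\qquad\sigma(u_\ell-v_\ell u_0)>-\gamma\ \text{ if }\ell\in Y.$$
Prescribe the label $\sigma s_\ell$ at $x$ and the label $-\sigma s'_\ell$ at $x'$. Since $\ell\notin Y\cap Y'$, adding the two inequalities gives
$$\sigma(v'_\ell-v_\ell)\,u_0>0.$$
If $v_\ell=v'_\ell$ for either pair, this is impossible. Otherwise we can choose the signs to force $u_0>0$ on the first pair and $u_0<0$ on the second. So $\kappa_t$ does not shatter the set, and $D_\gamma\le d+2T$.

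*Shared labelings.* Let $w\in\{-2R,\dots,2R\}^U$. Give $x=(Y,s,v)$ the label $y_x\in\{\pm1\}$ if
$$y_xs_\ell(w_\ell-v_\ell)\ge0\ \text{ for all }\ell\in U,\quad\text{with strict inequality for }\ell\notin Y.$$
At most one sign qualifies, because $Y\ne U$. Leave the other points unlabeled. The weight vector $\gamma(e_0+w+\sum_xy_xe_x)$, with the sum over the labeled points, has norm at most one. It has margin at least $\gamma$ in each of the three cases defining $\phi_t$.

If $\kappa$ absorbs labels, it therefore separates this labeling by some $g_w\in\mathcal B_\kappa$. Set $g_w=0$ for all other $w\in\mathbb Z^U$.

*Shrinking the norms.* For $\omega\in\{0,\pm1\}^U$ and $v\in\mathbb Z^U$, put
$$G_\omega(v)=\frac1L\sum_{r=1}^R\frac{g_{v+r\omega}-g_{v-r\omega}}r.$$
This is a convolution on $\mathbb Z^U$ with Fourier multiplier $\frac{2i}L\sum_{r\le R}\sin(r\langle\xi,\omega\rangle)/r$. The partial sums of $\sum_r\sin(r\vartheta)/r$ are bounded by $2$ in absolute value. Parseval's identity for Hilbert space valued sequences gives
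$$\sum_v\|G_\omega(v)\|^2\le16\,(4R+1)^{|U|}/L^2.$$
Sum over the $3^{|U|}$ choices of $\omega$, and average over $v\in\{-R,\dots,R\}^U$. We obtain one such $v$ with
$$\|G_\omega(v)\|^2\le16\cdot6^{|U|}/L^2\le1/(M+1)\quad\text{for all }\omega.$$

*The map $F$.* For this $v$, define
$$F(z)=\frac{\sqrt{M+1}}\beta\int_0^\beta G_{\omega(z,\theta)}(v)\,d\theta.$$
It is continuous and takes values in $\mathcal B_\kappa$. It is odd because $G_{-\omega}=-G_\omega$.

Given $z$, take $s=\operatorname{sign}z$ and $x=(Y(z),s,v)$. Each $\omega=\omega(z,\theta)$ has $\omega_\ell=s_\ell$ outside $Y(z)$, and $\omega_\ell\in\{0,s_\ell\}$ inside it. So, for $1\le r\le R$, the vector $v+r\omega$ labels $x$ positively and $v-r\omega$ labels it negatively. Hence $G_\omega(v)(x)\ge2\gamma$ and $F(z)(x)\ge2\gamma\sqrt{M+1}$. This proves (b). □

## Appendix C.

### Proof of Theorem 4.3

*Risk of the algorithm.* Draw $n+1$ independent examples. Let $K_s$ now be their Gram matrices, and let $H_s=K_s(K_s+\rho I)^{-1}$. Suppose example $i$ is the test point and the others form the training set. Block inversion shows that $(H_s)_{ii}=v_s/(v_s+\rho)$, and that the prediction is $\sum_{j\ne i}(H_s)_{ij}y_{sj}$. The selected index $s$ therefore attains
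$$h_i=\min_{s\in N(\gamma)}(H_s)_{ii},$$
and it depends only on the inputs. By exchangeability, the risk is the expected average over $i$ of the squared errors of these predictions.

Identify functions with their vectors of values, and put $b_s=H_sf_s-f_t$. Given the inputs, the error at $i$ has mean $b_{s,i}-h_if_s(x_i)$. Its variance is at most $\sum_{j\ne i}(H_s)_{ij}^2\le h_i-h_i^2$. Since $|f_s|\le1$, its second moment is at most $2b_{s,i}^2+2h_i$.

We have $f_s=K_s^{1/2}u$ with $\|u\|\le1$, and $\rho^2\mu/(\mu+\rho)^2\le\rho/4$ for all $\mu\ge0$. Hence $\|(I-H_s)f_s\|^2\le\rho/4$. Together with $\epsilon_{st}<\gamma$, this gives $E\|b_s\|^2\le(n+1)(3\gamma/2)^2$. So the risk is at most
$$\tfrac92\,T\gamma^2+\frac2{n+1}\,E\sum_ih_i.\tag{3}$$

To bound the sum, put $d=D(\gamma)+1$ and $\lambda_s=\lambda=4\gamma\sqrt{Td}$. We may assume $\sum_ih_i>0$. Apply Lemma A.2(ii) to the kernels in $N(\gamma)$ and the distribution proportional to $h_i$ on the sample. It gives a tuple $B$ that covers indices carrying at least half of $\sum_ih_i$. Split these indices into sets $I_s$ according to a covering kernel.

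The quantity
$$(H_s)_{ii}=\Big\langle\phi_s(x_i),\Big(\sum_j\phi_s(x_j)\otimes\phi_s(x_j)+\rho I\Big)^{-1}\phi_s(x_i)\Big\rangle$$
can only increase when the points outside $I_s$ are removed. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the Gram matrix of $\kappa_s$ on $I_s$. As in Lemma A.1, $\sum_{j>16d}\mu_j\le|I_s|\lambda^2$. Thus
$$\sum_{i\in I_s}h_i\le\sum_j\frac{\mu_j}{\mu_j+\rho}\le16d+\frac{|I_s|\lambda^2}\rho.$$
Summing over $s$ gives $\frac12\sum_ih_i\le32Td$. Substituting in (3) proves the first claim.

*Upper bound on $\mathcal R_n$.* If $D(\gamma)\ge1$, use $D(\gamma)+1\le2D(\gamma)$. If $D(\gamma)=0$, each $x$ has $\kappa_s(x,x)<\gamma^2$ for some $s\in N(\gamma)$. Then
$$f_t(x)^2\le2\gamma^2+2\sum_{s\in N(\gamma)}(f_s(x)-f_t(x))^2,$$
so the zero predictor has risk at most $4T\gamma^2$. Now take the infimum over $\gamma$.

*Lower bound on $\mathcal R_n$.* We have $r_n\le1$, because $D(\gamma)=0$ for $\gamma>1$. Assume $r_n>0$ and set $\gamma^2=r_n/2$. The definition of $r_n$ gives $D(\gamma)\ge n\gamma^2$. Let $P$ be uniform on a set $S$ of $D(\gamma)$ points shattered by all the kernels in $N(\gamma)$.

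Put $\alpha=\gamma/2$ and $c_s=(1-\epsilon_{st}/\gamma)_+$. For $\sigma\in\{\pm1\}^S$, choose $f_s\in\mathcal B_s$ equal to $c_s\alpha\sigma$ on $S$. This is possible by Section 3.2, since $c_s=0$ outside $N(\gamma)$. The triangle inequality gives $\alpha|c_s-c_{s'}|\le\epsilon_{ss'}$.

Let $y_t$ have mean $\alpha\sigma_x$. Let $y_s=y_t\xi_s$ for $s\ne t$, where the $\xi_s$ are independent signs of mean $c_s$. These distributions lie in $\mathcal P$, and the other labels carry no further information about $\sigma$.

The laws of the sample for two sign vectors differing in one entry have Kullback–Leibler divergence
$$\frac n{|S|}\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{4n\alpha^2}{|S|}\le1.$$
By Pinsker's inequality their total variation distance is at most $2^{-1/2}$. For uniformly random $\sigma$, any estimator therefore gets each sign wrong with probability at least $(1-2^{-1/2})/2$. Its risk is at least $\alpha^2(1-2^{-1/2})/2\ge r_n/60$. □

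### Proof of Theorem 4.4

Put $d=D_\gamma+1$ and suppose $\sum_t1/d_t\le1/(128d)$. The radii given by $\lambda_t^2=\gamma^2d_t/8$ satisfy the hypothesis of Lemma A.2. Draw the $16d-1$ entries of $B$ from the invariant probability measure. By invariance, the probability $q_t$ that $B$ $t$-covers $x$ does not depend on $x$. Lemma A.2(ii) gives $\sum_tq_t>1/2$.

A set of $d_t$ points shattered by $\kappa_t$ has $\operatorname{tr}K^{-1}\le\gamma^{-2}$. So at least half of its points have $(K^{-1})_{xx}\le2/(\gamma^2d_t)=(2\lambda_t)^{-2}$. These points form a $2\lambda_t$-independent set. Lemma A.1(ii) gives $q_td_t/2\le32d$. Hence
$$\sum_tq_t\le64d\sum_t1/d_t\le1/2,$$
a contradiction. □

### Proof of Theorem 4.5

For the upper bound, take $\nu$ points $S$ that are linearly independent for every $t$. By maximality, each $x$ has $\phi_t(x)\in\operatorname{span}\phi_t(S)$ for some $t$. Assign $x$ to the first such $A_t$. The patchwork kernel then has rank at most $T\nu$.

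For the lower bound, put $q=T-1$ and take $d$ disjoint copies of $\mathbb F_q^2$. Let $U$ be the set of all their lines. An input is a pair $(p,s)$, where $p$ is a point and $s\in\{\pm1\}^U$. Put $\phi_t(p,s)=s_\ell e_\ell$, where $\ell$ is the line of direction $t$ through $p$. Two inputs from the same plane have parallel features for some $t$, so $\nu\le d$.

For $\omega\in\{0,\pm1\}^U$, the functions $\langle\omega,\phi_t\rangle$ all equal $y\in\{\pm1\}$ at $(p,s)$ whenever $\omega_\ell=ys_\ell$ for every line $\ell$ through $p$. An absorbing space contains a function $g_\omega$ with sign $y$ at all these inputs.

Take $M=qd-1$, and define $\Omega$, $\beta$, $Y(z)$ and $\omega(z,\theta)$ as in Appendix B. The lines in $Y(z)$ cover fewer than $q^2d$ points, so they miss some point $p$. The continuous odd map
$$F(z)=\int_0^\beta\big(g_{\omega(z,\theta)}-g_{-\omega(z,\theta)}\big)\,d\theta$$
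is positive at $(p,\operatorname{sign}z)$, so it never vanishes. By Theorem 3.2, the absorbing space has dimension at least $M+1=(T-1)d$. □
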